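# DIFFUSION NETWORKS, PROPER EXPERTS, AND FACTOR WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) showed that a linear restricted diffusion network is a factor analyzer, and described it as a product of experts with one expert per hidden unit. These experts need not be normalizable. We ask when the network is a product of true probability distributions, and how many hidden units each of them must have. We show that the products of $r$-factor analyzers are, up to boundary cases, the Gaussians whose precision matrix has factor width at most $r+1$. A network with $k$ hidden units is always such a product if the largest squared canonical correlation between its layers is below a critical value. For $r=1$ this value is the reciprocal of the maximal projection constant in dimension $k$. Our main result is that for all $r\le k$ it equals $\sqrt{(r/k)\min\{r,\ln(ek/r)\}}$ up to absolute constants. This exceeds, by an unbounded factor, the range certified by the hyperbolic polynomial test for factor width.

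## 1. INTRODUCTION

Marks and Movellan (2001) proved that linear restricted diffusion networks (RDNs) generate the same observable distributions as factor analyzers. They also viewed each network as a product of experts in the sense of Hinton (2002),

$$p(o)\propto\prod_j p_j(o), \tag{1}$$

with one expert for each hidden unit. If $p_j$ is to express the beliefs of an expert, it should be *proper*, meaning that it integrates to one. Stability of the network guarantees only that the product is integrable. Can a factor analyzer really be assembled from smaller factor analyzers?

The answer depends on the number $k$ of hidden units and on the largest squared canonical correlation $\theta$ between the layers. We allow any finite number of experts, with any receptive fields. We prove that, in the worst case, the number of hidden units needed per expert is

$$1+\theta\sqrt k+\frac{\theta^2k}{\ln(e/\theta)} \tag{2}$$

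up to absolute constants. The number of observable units does not enter.

The closest work on experts is that of Williams, Agakov and Felderhof (2001), who studied the covariance structure of products of one-factor models with isotropic noise. Our problem also turns out to concern factor width (Boman, Chen, Parekh & Toledo, 2005). The strongest general spectral test for factor width that we know of uses hyperbolic polynomials (Blekherman, Dey, Shu & Sun, 2020; Johnston, Moein, Pereira & Plosker, 2022). The relaxation behind it is known to be inexact, and the spectra involved remain under study (Acevedo et al., 2026; arXiv:2612.26932). For experts with $r$ hidden units, that test stops at $\theta$ of order $\sqrt{r/k}$. We find the true order, which is larger.

## 2. LINEAR NETWORKS AND PROPER EXPERTS

A linear RDN with $n$ observable and $k$ hidden units has an $n\times k$ weight matrix $w$ and positive diagonal leak matrices $d_o,d_h$. At equilibrium its observable units are Gaussian, with mean zero and precision

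$$K=d_o-wd_h^{-1}w^T=d_o^{1/2}(I-UU^T)d_o^{1/2},\qquad U=d_o^{-1/2}wd_h^{-1/2}. \tag{3}$$

We call the squared operator norm $\theta=\|U\|^2$ the *coupling*. It is the largest squared canonical correlation between the layers, and the network is stable exactly when $\theta<1$. In the equivalent factor analyzer, with loadings $c$ and noise covariance $\Psi=d_o^{-1}$, the signal-to-noise ratio $\|c^T\Psi^{-1}c\|$ is $\theta/(1-\theta)$.

An *$r$-expert* is the observable distribution of a stable linear RDN with $r\ge1$ hidden units. Its precision is a positive definite matrix $D-VV^T$, where $D$ is diagonal and $V$ has $r$ columns. By the theorem of Marks and Movellan, it is an $r$-factor analyzer.

Multiplying Gaussian densities adds their precisions. Let $\mathcal P_r$ be the set of finite sums of precisions of $r$-experts. This set is invariant under rescaling of the observable units, so we may take $d_o=I$.

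### 2.1. One expert per hidden unit

Let $u_j$ be column $j$ of $U$. The original factorization gives expert $j$ the precision $D_j-u_ju_j^T$, where the diagonal matrices $D_j$ share out the leak, $\sum_jD_j=I$. The following is a bipartite version of the equivalence between pairwise normalizability and walk-summability (Malioutov, Johnson & Willsky, 2006). We write $|U|$ for the entrywise absolute value.

**Theorem 1 :** The leak can be shared so that all $k$ experts are proper if and only if $\|\,|U|\,\|<1$.

**Proof :** [⇒] : Changing signs of coordinates turns $D_j-u_ju_j^T\succ0$ into $D_j-|u_j||u_j|^T\succ0$. Summing over $j$ gives $I-|U||U|^T\succ0$.

[⇐] : Choose $V$ with positive entries $V_{ij}\ge|U_{ij}|$ and $\rho=\|V\|^2<1$. Let $t$ be a positive vector with $VV^Tt=\rho t$, and set $(D_j)_{ii}=V_{ij}(V^Tt)_j/(\rho t_i)$. Then $\sum_jD_j=I$ and $u_j^TD_j^{-1}u_j\le\rho<1$, so each expert is proper. $\square$

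We have $\|\,|U|\,\|^2\le\operatorname{tr}(UU^T)\le k\theta$, with equality when $U$ is proportional to $k$ columns of a Hadamard matrix. Thus the original experts can be made proper in every network exactly when $\theta<1/k$. From now on the experts may have new receptive fields.

## 3. FACTOR WIDTH

Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. Let $\mathcal W_s$ be the cone of sums of matrices $vv^T$ with $v$ $s$-sparse. Its members are said to have factor width at most $s$. This cone is closed and invariant under rescaling of coordinates. Its dual is the cone of locally positive semidefinite matrices,

$$\mathcal L_s=\{M=M^T:\ v^TMv\ge0\text{ for every }s\text{-sparse }v\}. \tag{4}$$

All projections below are orthogonal. By the spectral theorem, a matrix $0\preceq B\preceq I$ of rank at most $q$ is a convex combination of projections of rank at most $q$.

**Theorem 2 :** $K\in\mathcal P_r$ if and only if $K-\epsilon I\in\mathcal W_{r+1}$ for some $\epsilon>0$.

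**Proof :** [⇒] : Subtracting a small multiple of $I$ from the precision of an $r$-expert leaves the precision of an $r$-expert. It therefore suffices to show that each such precision lies in $\mathcal W_{r+1}$.

After rescaling, it is $I-VV^T$. This is a convex combination of matrices $I-QQ^T$, where $Q$ has $q\le r$ orthonormal columns. The classical Cauchy–Binet expansion gives

$$x^T(I-QQ^T)x=\det\big([Q\ \ x]^T[Q\ \ x]\big)=\sum_{|S|=q+1}\det\big([Q\ \ x]_S\big)^2, \tag{5}$$

where $S$ selects rows. Each term is the square of a linear form in at most $r+1$ coordinates of $x$.

[⇐] : We can write $K$ as a sum of matrices $\delta I+vv^T$, with $\delta>0$ and $v$ $(r+1)$-sparse. If $I_S$ is the coordinate projection onto the support of $v$, then

$$\delta I+vv^T=(\delta I+\|v\|^2I_S)-(\|v\|^2I_S-vv^T). \tag{6}$$

The first bracket is diagonal, and the second is positive semidefinite of rank at most $r$. $\square$

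At low noise, a generic factor analyzer cannot be broken up at all.

**Corollary 1 :** Let $c$ be $n\times k$ with $n>k\ge2$, and suppose any $k$ of its rows are linearly independent. Let $\Psi$ be positive diagonal. For all small $\epsilon>0$, the factor analyzer with covariance $cc^T+\epsilon\Psi$ is not a product of $(k-1)$-experts.

**Proof :** Rescale so that $\Psi=I$. As $\epsilon\to0$, the matrix $\epsilon(cc^T+\epsilon I)^{-1}$ tends to the nonzero projection onto $\ker c^T$. If this projection equals $\sum vv^T$, every $v$ lies in $\ker c^T$, which contains no nonzero $k$-sparse vector. So the limit is outside the closed cone $\mathcal W_k$, and Theorem 2 applies. $\square$

## 4. THE CRITICAL COUPLING

Define

$$\Lambda(k,r)=\sup\operatorname{tr}(MP),\qquad\theta^*(k,r)=1/\Lambda(k,r). \tag{7}$$

The supremum runs over all dimensions $n$, all $M\in\mathcal L_{r+1}$ with trace one, and all projections $P$ of rank at most $k$.

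Every $M\in\mathcal L_{r+1}$ has nonnegative diagonal and $M_{ij}^2\le M_{ii}M_{jj}$, so its Frobenius norm is at most its trace. Hence nonzero members have positive trace, and $1\le\Lambda\le\sqrt k$.

**Lemma 1 :** If $\theta<\theta^*(k,r)$, every network with $k$ hidden units and coupling $\theta$ is a product of $r$-experts. If $\theta^*(k,r)<\theta<1$, some such network has precision outside $\mathcal W_{r+1}$, and so is not even a limit of such products.

**Proof :** The matrix $UU^T$ is $\theta$ times a convex combination of projections of rank at most $k$. Thus $\theta\Lambda I-UU^T$ has nonnegative inner product with every member of $\mathcal L_{r+1}$. By duality, $K-(1-\theta\Lambda)I\in\mathcal W_{r+1}$. Theorem 2 gives the first claim.

For the second, choose $M,P$ in Equation 7 with $\theta\operatorname{tr}(MP)>1$, and take $UU^T=\theta P$. Then $\operatorname{tr}(MK)<0$. $\square$

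For example, take $n=k+1$, $P=I-\mathbf{11}^T/n$ and $M=((r+1)I-\mathbf{11}^T)/(rn)$. This gives

$$\theta^*(k,r)\le\frac{r(k+1)}{(r+1)k}<1\qquad(r<k). \tag{8}$$

For one-unit experts the threshold is a classical constant. Let $\lambda(k)$ be the maximal absolute projection constant of real $k$-dimensional normed spaces. Chalmers and Lewicki (2009) proved that

$$\lambda(k)=\sup\sum_{i,j}t_it_j|P_{ij}|, \tag{9}$$

over all dimensions, nonnegative unit vectors $t$, and projections $P$ of rank $k$ (see Deręgowska & Lewandowska, 2022, Theorem 1.1).

**Theorem 3 :** $\theta^*(k,1)=1/\lambda(k)$.

**Proof :** A symmetric matrix with diagonal entries $t_i^2$, $t_i\ge0$, lies in $\mathcal L_2$ exactly when $|M_{ij}|\le t_it_j$. Maximizing $\operatorname{tr}(MP)$ entry by entry gives the sum in Equation 9. A projection of smaller rank can be raised to rank $k$ by adding coordinates on which $t$ vanishes. $\square$

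The known values of $\lambda(k)$ (Chalmers & Lewicki, 2010; Deręgowska & Lewandowska, 2022, Theorem 2.4) give:

| $k$ | 2 | 3 | 7 | 23 |
|---|---|---|---|---|
| $\theta^*(k,1)$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ |

In particular, every two-factor analyzer with signal-to-noise ratio below 3 is a product of one-factor analyzers, and 3 is the best constant.

## 5. THE SIZE OF THE EXPERTS

To bound $\Lambda(k,r)$ from above, we test $M$ on random sparse vectors. We pick a signed coordinate, observe a few other coordinates correlated with it, and then draw guesses for the first from its posterior. The construction combines Maurey's empirical sampling (Pisier, 1981) with a variant of Riesz products. The next lemma controls the posterior, however uneven the entries of $P$ may be.

Let $P$ be a projection of rank at most $k$, and let $\pi$ be a positive probability vector with $P_{ii}\le2k\pi_i$. Let $z_i$ be the $i$th coordinate vector divided by $\sqrt{\pi_i}$. Let $\mu$ put mass $\pi_i/2$ on each of $\pm z_i$, so that $\int\xi\xi^Td\mu=I$. Set $\tau=(8k)^{-1/2}$.

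**Lemma 2 :** For each $m\ge1$ there are random vectors $\zeta,\xi_1,\dots,\xi_m$, taking values among the $\pm z_i$, with the following properties.

(a) $\zeta$ has law $\mu$. Given $\zeta$, the $\xi_j$ are independent with mean $\tau P\zeta$.

(b) If $f=\mathrm E(\zeta\mid\xi_1,\dots,\xi_m)$ and $\Gamma=\mathrm E(ff^T)$, then

$$\Gamma\preceq\gamma I,\qquad\operatorname{tr}\Gamma\le\gamma k,\qquad\text{where }\gamma=\frac{m3^m}{12k}. \tag{10}$$

**Proof :** For atoms $\zeta,\xi$ of $\mu$, define

$$b_\zeta(\xi)=\tau\,\xi^TP\zeta,\qquad a_\zeta(\xi)=1+|b_\zeta(\xi)|-\int|b_\zeta|\,d\mu,\qquad L_\zeta=a_\zeta+b_\zeta. \tag{11}$$

The function $a$ is even in each argument, and $b$ is odd in each. Also $\int b_\zeta^2\,d\mu=\tau^2\zeta^TP\zeta\le1/4$, so $\int|b_\zeta|\,d\mu\le1/2$. It follows that

$$L_\zeta\ge\tfrac12,\qquad\int L_\zeta\,d\mu=1,\qquad\int\xi L_\zeta(\xi)\,d\mu=\tau P\zeta,\qquad\int a_\zeta^2\,d\mu\le\tfrac54. \tag{12}$$

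Draw $\zeta$ from $\mu$, and then draw the $\xi_j$ independently from $L_\zeta\,d\mu$. This gives (a).

By Bayes' rule $f=F/Z$, where

$$F=\int\zeta\prod_jL_\zeta(\xi_j)\,d\mu(\zeta),\qquad Z=\int\prod_jL_\zeta(\xi_j)\,d\mu(\zeta)\ge2^{-m}.$$

Since $Z$ is the density of $(\xi_1,\dots,\xi_m)$ with respect to $\mu^m$,

$$\Gamma=\int\frac{FF^T}{Z}\,d\mu^m\preceq2^mG,\qquad G=\int FF^Td\mu^m. \tag{13}$$

To compute $G$, introduce the Gram matrices

$$\omega_{ij}=\int a_{z_i}a_{z_j}\,d\mu,\qquad\kappa_{ij}=\int b_{z_i}b_{z_j}\,d\mu=\frac{\tau^2P_{ij}}{\sqrt{\pi_i\pi_j}}.$$

For signs $\sigma,\sigma'$, parity gives $\int L_{\sigma z_i}L_{\sigma'z_j}\,d\mu=\omega_{ij}+\sigma\sigma'\kappa_{ij}$. Therefore

$$G_{ij}=\frac{\sqrt{\pi_i\pi_j}}4\sum_{\sigma,\sigma'}\sigma\sigma'(\omega_{ij}+\sigma\sigma'\kappa_{ij})^m=\tau^2P_{ij}N_{ij}, \tag{14}$$

where

$$N_{ij}=\sum_{l\text{ odd}}\binom ml\omega_{ij}^{m-l}\kappa_{ij}^{l-1}.$$

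The Schur product theorem shows that $N\succeq0$. Since $\binom ml\le m\binom{m-1}{l-1}$,

$$N_{ii}\le m(\omega_{ii}+\kappa_{ii})^{m-1}\le\nu,\qquad\nu=m(3/2)^{m-1}.$$

Write $\circ$ for the entrywise product. The same theorem gives $(I-P)\circ N\succeq0$, so $P\circ N\preceq I\circ N\preceq\nu I$. Also $\operatorname{tr}(P\circ N)\le\nu k$. As $2^m\tau^2\nu=\gamma$, Equations 13 and 14 give (b). $\square$

We can now prove the main result.

**Theorem 4 :** Let $1\le r\le k$ and $\ell=\min\{r,\ln(ek/r)\}$. Then

$$\frac1{20}\sqrt{\frac{r\ell}k}\ \le\ \theta^*(k,r)\ \le\ 48\sqrt{\frac{r\ell}k}. \tag{15}$$

**Proof :**

[Lower bound] : Fix $M\in\mathcal L_{r+1}$ with trace one, and let

$$T=\max\{\operatorname{tr}(MB):\ 0\preceq B\preceq I,\ \operatorname{tr}B\le k\}. \tag{16}$$

Diagonalizing $M$ shows that $T$ is the sum of its $k$ largest positive eigenvalues, or of all of them if there are fewer. Rows and columns with $M_{ii}=0$ vanish, so we delete them without changing $T$. The maximum is attained at a projection $P$ of rank at most $k$, and $0<T\le\sqrt k$. We must show that $T\le20\sqrt{k/(r\ell)}$.

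Choose a probability vector with $\pi_i\ge(M_{ii}+P_{ii}/k)/2$. Then Lemma 2 applies, and $z_i^TMz_i\le2$ for every $i$. Put

$$m=\lceil\ell/4\rceil,\qquad m'=r+1-m.$$

We have $\ell\ge1$ and $\ell^2\le r\ln(ek/r)\le k$. Hence $m\le\ell\le\sqrt k$. Also $m'\ge3r/4$, because $\ell\le r$.

Take $\zeta,\xi_1,\dots,\xi_m$ from Lemma 2. Given the $\xi_j$, draw $\zeta_1,\dots,\zeta_{m'}$ independently from the posterior of $\zeta$. Define

$$x=\frac1{m\tau}\sum_{j=1}^m\xi_j,\qquad y=\frac1{m'}\sum_{j=1}^{m'}\zeta_j. \tag{17}$$

Each $\zeta_j$ has the same joint law with $x$ as $\zeta$ has. Since $\mathrm E(x\mid\zeta)=P\zeta$ and $\mathrm E(\zeta\zeta^T)=I$,

$$\mathrm E(x^TMy)=\mathrm E(\zeta^TPM\zeta)=T. \tag{18}$$

In $x^TMx$, we have $\xi_j^TM\xi_j\le2$, and $\mathrm E(\xi_i^TM\xi_j)=\tau^2\operatorname{tr}(PMP)=\tau^2T$ for $i\ne j$. Using $T\le\sqrt k\le k/m$, we get

$$\mathrm E(x^TMx)\le\frac{16k}m+T\le\frac{17k}m. \tag{19}$$

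In $y^TMy$, we have $\zeta_j^TM\zeta_j\le2$, and $\mathrm E(\zeta_i^TM\zeta_j)=\operatorname{tr}(M\Gamma)$ for $i\ne j$. By Lemma 2, $\Gamma/\gamma$ is admissible in Equation 16. Thus $\operatorname{tr}(M\Gamma)\le\gamma T$, and

$$\mathrm E(y^TMy)\le\frac2{m'}+\gamma T. \tag{20}$$

Every linear combination of $x$ and $y$ is $(r+1)$-sparse. So $\mathrm E\big((x-ty)^TM(x-ty)\big)\ge0$ for all real $t$. The discriminant of this quadratic, together with Equations 18–20, gives

$$T^2\le\frac{17k}m\left(\frac2{m'}+\gamma T\right)=\frac{34k}{mm'}+\frac{17}{12}\,3^m\,T.$$

Consequently

$$T\le\sqrt{\frac{34k}{mm'}}+\frac{17}{12}\,3^m. \tag{21}$$

Since $mm'\ge3r\ell/16$, the first term is at most $13.5\sqrt{k/(r\ell)}$. For the second, use $r/k\le e^{1-\ell}$ and $(\ln3)/2<0.55$:

$$3^m\sqrt{r\ell/k}\ \le\ 3\cdot3^{\ell/4}\sqrt{\ell e^{1-\ell}}\ \le\ 3\sqrt{e\,\ell\,e^{-0.45\ell}}\ \le\ \frac3{\sqrt{0.45}}<4.5.$$

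As $13.5+\frac{17}{12}\cdot4.5<20$, the lower bound follows.

[Upper bound] : We use a random matrix whose small principal submatrices have small norm, in the spirit of Blekherman, Dey, Molinaro and Sun (2020). Put $n=k+1$, $s=r+1$ and $\ell_0=\ln(ek/r)$. Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above the diagonal.

For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^TAv|>t)\le2e^{-t^2/4}$. The unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2010, Lemmas 5.2 and 5.4).

There are $\binom ns\le(en/s)^s\le e^{s\ell_0}$ principal submatrices of size $s$. Taking $t=4\sqrt{s\ell_0}$, they all have norm at most $8\sqrt{s\ell_0}\le12\sqrt{r\ell_0}$, except with probability at most

$$2\cdot9^se^{-3s\ell_0}\le2e^{-1.6}<\tfrac12.$$

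Their norms are also at most $r$, by row sums. On the good event they are therefore at most $R=12\sqrt{r\ell}$.

Counting closed walks gives $\operatorname{tr}A^2=nk$ and $\mathrm E\operatorname{tr}A^4=nk(2k-1)$. By Markov's inequality, some $A$ in the good event has $\operatorname{tr}A^4\le4nk^2$. By Hölder's inequality, its eigenvalues $\alpha_i$ satisfy

$$\sum_i|\alpha_i|\ge\frac{(\operatorname{tr}A^2)^{3/2}}{(\operatorname{tr}A^4)^{1/2}}\ge\frac{n\sqrt k}2. \tag{22}$$

Let $P$ project onto the span of the eigenvectors with $\alpha_i>0$. Because $\operatorname{tr}A=0$, its rank is at most $k$, and $\operatorname{tr}(AP)\ge n\sqrt k/4$. The matrix $M=(I+A/R)/n$ lies in $\mathcal L_{r+1}$ and has trace one. Hence $\Lambda\ge\operatorname{tr}(MP)\ge\sqrt k/(4R)$. $\square$

**Corollary 2 :** Let $0<\theta<1$. The least $r\ge1$ for which every network with $k$ hidden units and coupling $\theta$ is a product of $r$-experts is given by Equation 2, up to absolute constant factors.

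**Proof :** We have $r\ell/k=\min\{r^2/k,\eta(r/k)\}$, where $\eta(u)=u\ln(e/u)$ increases on $(0,1]$. For $C\ge1$ and $Cu\le1$, this function satisfies $\eta(Cu)\ge C\eta(u)/(1+\ln C)$. At $u_0=\theta^2/\ln(e/\theta)$ it satisfies $\theta^2\le\eta(u_0)\le3\theta^2$.

Put $r_0=\max\{\theta\sqrt k,u_0k\}$. If $Cr_0\le r\le k$, then $r\ell/k\ge\theta^2C/(1+\ln C)$. If $r\le r_0/C$, then $r\ell/k\le3\theta^2(1+\ln C)/C$. For a large absolute constant $C$, Theorem 4 and Lemma 1 show that $r$ suffices in the first case and fails in the second. Any $r\ge k$ suffices trivially. $\square$

## 6. COMPARISONS

### 6.1. The hyperbolic test

Let $S_j$ denote the $j$th elementary symmetric polynomial. The test of Johnston et al. (2022, Theorem 3) certifies factor width at most $s$ when the spectrum of $K$ has nonnegative inner product with every vector satisfying $S_1,\dots,S_s\ge0$. We show that, with $s=r+1$, it can fail as soon as $8\sqrt{r/k}<\theta<1$.

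Take $n=2k$ and $K=I-\theta P$, with $P$ of rank $k$. Put $\alpha=\sqrt{8s/k}$, so that $2\alpha<\theta$ and $s<k/32$. Consider the vector with $k$ entries $\alpha+1$ and $k$ entries $\alpha-1$. Differentiating $\sum_jS_jt^j=(1+2\alpha t+(\alpha^2-1)t^2)^k$ gives

$$(j+1)S_{j+1}=2\alpha(k-j)S_j-(1-\alpha^2)(2k-j+1)S_{j-1}. \tag{23}$$

We claim that $jS_j\ge(\alpha k/2)S_{j-1}>0$ for $1\le j\le s$. This holds for $j=1$. If it holds for some $j<s$, the right side of Equation 23 is at least $(\alpha k-4j/\alpha)S_j\ge(\alpha k/2)S_j$, which completes the induction.

The inner product of this vector with the spectrum of $K$ is $k(2\alpha-\theta(1+\alpha))<0$, so the test fails. Theorem 4 thus extends its range by a factor of at least $\sqrt\ell/160$. This tends to infinity whenever $r$ and $k/r$ both do. The extra factor is a spectral counterpart of the logarithm in discrepancy bounds for small subgraphs (Erdős & Spencer, 1974).

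### 6.2. Nonlinear experts

Nonlinear units of at most quadratic growth do not raise the thresholds. Integrating out $r$ hidden units, each coupled bilinearly to the observables, gives an expert $e^{-\Phi}$ with

$$\Phi(o)=\sum_i\phi_i(o_i)-\sum_{l=1}^r\psi_l(v_l^To), \tag{24}$$

where each $\psi_l$ is convex. Assume that the density is bounded, and that all $\phi_i,\psi_l$ are continuous and $O(1+t^2)$.

**Corollary 3 :** If a finite product of such experts is Gaussian with precision $K$, then $K\in\mathcal W_{r+1}$.

**Proof :** For a function $g$, set

$$\bar g(o)=\lim\frac1{\ln R}\int_1^R\big(g(to)+g(-to)\big)\frac{dt}{t^3}.$$

Take the limit along a sequence $R\to\infty$ for which it exists at $o=1$ for each of the finitely many scalar functions involved. For these functions, a change of variable and the growth bound give $\bar g(z)=z^2\bar g(1)$.

Convexity gives $\bar\psi_l(1)\ge0$, and boundedness of the density gives $\bar\Phi\ge0$. So each $\bar\Phi$ is a positive semidefinite quadratic form with matrix $D-VV^T$, where $D$ is diagonal and $V$ has $r$ columns. These forms sum to $o^TKo$. Hence $K+\epsilon I\in\mathcal P_r$ for every $\epsilon>0$, and the claim follows from Theorem 2 and closedness. $\square$

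## 7. DISCUSSION

A linear RDN always factors algebraically over its hidden units. Reading the factors as probability distributions is a real restriction. The original experts are guaranteed to admit this reading only below coupling $1/k$. New one-unit experts extend the guarantee to $1/\lambda(k)$, which is of order $1/\sqrt k$. At any fixed coupling, some networks need experts with a fixed fraction of all $k$ hidden units, however many experts are used.

We have not optimized the constants in Theorem 4, and the gain over the hyperbolic test is asymptotic. Exact values of $\theta^*(k,r)$ for $1<r<k$ remain open. In particular, we do not know whether Equation 8 is an equality at $r=k-1$, giving $\theta^*=1-1/k^2$. For $k=2$ this is Grünbaum's conjecture $\lambda(2)=4/3$, proved by Chalmers and Lewicki (2010).
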